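# Tropical Location of the Eigenvalues of Typical Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tropical roots built from the norms of the coefficients of a matrix polynomial can be arbitrarily far from the moduli of its eigenvalues when the coefficients are ill conditioned. We replace the norms by the full lists of singular values, and we assume that the singular vectors are typical: each coefficient is multiplied on both sides by independent Haar unitary matrices. For a regular polynomial of size $n$ and degree $d$, we show that with probability at least $1-\varepsilon$, every one of the $nd$ eigenvalues is within a factor $(nd/\varepsilon)^C$ of the corresponding tropical root in modulus. The constant $C$ is absolute, and no conditioning or separation is required. We also determine when the spectrum splits. If $d$ is fixed and the singular value distributions converge to laws with no atom at zero, the limiting eigenvalue distribution is supported by at most $d$ rings. The gaps are given exactly by a Pellet inequality in which quadratic means replace the norms. This extends the single ring theorem to arbitrary degree. Both results rest on a lower bound for the determinant of a sum of independently rotated matrices.

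## 1 Introduction

Consider a matrix polynomial
$$P(\lambda)=A_0+A_1\lambda+\cdots+A_d\lambda^d,\qquad A_k\in\mathbb C^{n\times n},\quad d\ge1 .$$
If $P$ is regular, meaning that $\det P\not\equiv0$, it has $N:=nd$ eigenvalues, namely the zeros of $\det P$ completed by infinite ones. Their orders of magnitude determine how $P$ should be scaled before it is linearized, so one would like to know them in advance.

Gaubert and Sharify [15] proposed to read them from the tropical roots of $\max_k\|A_k\|x^k$, each root accounting for a group of $n$ eigenvalues. They justified this in degree two, for well conditioned coefficients and well separated roots. Localization theorems in any degree were then obtained by Bini, Noferini and Sharify [7], by Melman [21], and by Noferini, Sharify and Tisseur [22]. Akian, Gaubert and Sharify [2] bounded products of eigenvalues from above without any assumption. The two-sided estimates in these works involve condition numbers or norms of inverses of the coefficients. Over a non-archimedean field, tropical eigenvalues give the exact valuations for generic data [1]. Over $\mathbb C$, the model result is the scalar one of Ostrowski [23]: every root is within a factor $O(d)$ of the corresponding tropical root, whatever the coefficients.

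We prove a result of this kind for typical matrix polynomials. We fix the singular values $\sigma_{k,1}\ge\cdots\ge\sigma_{k,n}\ge0$ of every coefficient, and take
$$A_k=U_kS_kV_k,\qquad S_k=\operatorname{diag}(\sigma_{k,1},\dots,\sigma_{k,n}),\tag{1}$$
where $U_0,V_0,\dots,U_d,V_d$ are independent Haar unitary matrices. We assume that $\sum_k\operatorname{rank}S_k\ge n$, since $P$ cannot be regular otherwise. We associate to $P$ the tropical polynomial
$$\mathsf tP(x):=\text{the product of the $n$ largest of the numbers }\sigma_{k,i}\,x^k .\tag{2}$$
Our first main result (Theorem 2) states that, with probability at least $1-\varepsilon$, the $j$th smallest eigenvalue modulus is within a factor $(N/\varepsilon)^C$ of the $j$th root of $\mathsf tP$, for all $j$ at once. The factor does not depend on the singular values.

As an illustration, let $d=2$, let $A_0$ and $A_2$ be unitary, and let $A_1$ have singular values $t,t^2,\dots,t^n$ with $t>1$. The norms suggest $n$ eigenvalues of order $t^n$ and $n$ of order $t^{-n}$. However, $\mathsf tP(x)=\prod_i\max(1,t^ix,x^2)$. So in the model (1) there is one eigenvalue at each of the orders $t^{\pm1},\dots,t^{\pm n}$, up to a factor independent of $t$.

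Our second main result (Theorem 3) explains in which sense the groups of $n$ eigenvalues survive. Let $n\to\infty$ with $d$ fixed, and suppose that the singular value distributions converge to laws with no atom at zero. Then the eigenvalues fill at most $d$ rings, each carrying a multiple of $n$ eigenvalues up to $o(n)$. The circle $|z|=r$ lies in a gap if and only if
$$\sum_{l\ne k}a_lr^{2l}<h_kr^{2k}\quad\text{for some }k,$$
where $a_k$ and $h_k$ are the arithmetic and harmonic means of $\sigma^2$ under the $k$th limit law.

For $d=1$ and $S_1=I$, this is the single ring theorem. It was predicted by Feinberg and Zee [13] and proved by Guionnet, Krishnapur and Zeitouni [16], with the limit law of Haagerup and Larsen [17]. Technical assumptions were removed by Rudelson and Vershynin [25] and by Ho and Zhong [18], and Bao, Erdős and Schnelli [4] proved a local law in the bulk. These limit theorems assume bounded singular values, which we do not need. On the other hand, [4] also covers orthogonal rotations, which we do not treat. In higher degree, limit laws were known for coefficients with independent entries or of elliptic type [5, 26]. We know of no earlier result for prescribed singular values.

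We do not estimate least singular values or resolvents. Instead, we show that a determinant $|\det\sum_k U_kS_kV_k|^2$ is rarely smaller than its mean by more than a power of $nd$ (Theorem 1). The mean itself is known explicitly from the work of Fyodorov and Khoruzhenko [14] and of Marcus, Spielman and Srivastava [20].

Section 2 introduces the tropical roots, and Section 3 collects the probabilistic tools. The determinant inequality is proved in Section 4. We locate the eigenvalues in Section 5 and establish the splitting in rings in Section 6. Section 7 gives examples.

## 2 Tropical polynomials and singular values

By a *tropical polynomial* we mean a function $t(x)=\max_{0\le j\le N}t_jx^j$ of $x>0$, where the $t_j\ge0$ are not all zero. The map $s\mapsto\log t(e^s)$ is convex and piecewise affine. The *roots* $0\le\alpha_1\le\cdots\le\alpha_N\le\infty$ of $t$ are defined by requiring that the right derivative of this map at $\log x$ be the number of roots in $[0,x]$.

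**Lemma 1.** *Let $t,\tilde t$ be tropical polynomials with roots $\alpha_j,\tilde\alpha_j$, and suppose that $K^{-1}\le t/\tilde t\le K$. Then $\tilde\alpha_j\le K^{2/(i+1)}\alpha_{j+i}$ whenever $i\ge0$ and $j+i\le N$.*

*Proof.* Suppose that $\alpha_{j+i}<x<y<\tilde\alpha_j$. On $[x,y]$, the logarithmic slope of $t$ is at least $j+i$, and that of $\tilde t$ is at most $j-1$. Hence $(y/x)^{i+1}\le K^2$. This also covers the roots $0$ and $\infty$. ∎

Let $\mathcal M$ be the set of vectors $\mathbf m=(m_0,\dots,m_d)$ of nonnegative integers with sum $n$, and put $\deg\mathbf m=\sum_kkm_k$. Then (2) reads
$$\mathsf tP(x)=\max_{\mathbf m\in\mathcal M}\ x^{\deg\mathbf m}\prod_{k=0}^d\sigma_{k,1}\cdots\sigma_{k,m_k}.\tag{3}$$
From now on, $\alpha_1\le\cdots\le\alpha_N$ denote the roots of $\mathsf tP$. If every $A_k$ is a multiple of a unitary matrix, they are the roots of [15], each repeated $n$ times.

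These roots are easy to compute. As $x$ increases, the maximizer in (3) changes by exchanging some number $\sigma_{k,m_k}x^k$ for a number $\sigma_{l,m_l+1}x^l$ with $l>k$. The next exchange is found by inspecting the $O(d^2)$ pairs $(k,l)$, and it yields a root of multiplicity $l-k$. There are at most $N$ exchanges.

## 3 Random determinants and negative moments

For a nonnegative random variable $f$, we put
$$[\![f]\!]:=\big(\mathbb E f^{-1/4}\big)^{-4},$$
which is zero if the expectation is infinite. A subscript indicates the variable which is integrated. This functional is monotone and homogeneous, and it is multiplicative on independent variables. It satisfies $1/\mathbb E f^{-1}\le[\![f]\!]\le\mathbb Ef$. By the reverse Minkowski inequality, it is superadditive, for sums as well as for integrals.

It follows that an inequality $[\![f]\!]\ge\kappa\,\mathbb Ef$ is preserved by nonnegative combinations. Moreover, let $f$ depend on two independent variables $U,V$, and suppose that this inequality holds in each variable for every value of the other. Then
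$$[\![f]\!]=[\![\,[\![f]\!]_U]\!]_V\ge\kappa[\![\mathbb E_Uf]\!]_V\ge\kappa\,\mathbb E_U[\![f]\!]_V\ge\kappa^2\,\mathbb Ef .\tag{4}$$

The basic random variable is
$$G=\det\big((A+UB)^*(A+UB)\big),\qquad A,B\in\mathbb C^{n\times m},\quad m\le n,\tag{5}$$
where $U$ is Haar unitary with columns $u_1,\dots,u_n$. If $A^*A+B^*B$ is singular, then $G=0$. Otherwise, we can multiply $A$ and $B$ on the right by one invertible matrix so that
$$A^*A=D_c^2,\qquad B^*B=D_s^2,$$
where $D_c=\operatorname{diag}(c_i)$ and $D_s=\operatorname{diag}(s_i)$ are nonnegative and $c_i^2+s_i^2=1$. This only multiplies $G$ by a constant. By invariance of the Haar measure, we may then assume that $G$ has the *normal form*
$$G=\big\|(c_1\mathbf e_1+s_1u_1)\wedge\cdots\wedge(c_m\mathbf e_m+s_mu_m)\big\|^2 ,\tag{6}$$
where $(\mathbf e_i)$ is the canonical basis. For a set $J$ of indices, $c_J$ and $s_J$ denote products, and $\mathbf e_J$ and $u_J$ denote wedge products.

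**Lemma 2.** *Let $w(a,b)=\binom{n-a}{b}/\binom nb=\frac{(n-a)!\,(n-b)!}{n!\,(n-a-b)!}$, and let $[t^b]$ denote the coefficient of $t^b$. Then*
$$\mathbb EG=\sum_{a+b=m}w(a,b)\,[t^b]\det(A^*A+tB^*B).$$

*Proof.* It suffices to treat the normal form. Expand the wedge product as $\sum\pm c_Is_J\,\mathbf e_I\wedge u_J$, over the partitions $\{1,\dots,m\}=I\sqcup J$. The terms are orthogonal in $L^2$, since the $u_i$ can be multiplied by independent phases.

Let $|I|=a$ and $|J|=b$. The covariance of the unit vector $u_J$ is a multiple of the identity of $\Lambda^b\mathbb C^n$, by Schur's lemma. Hence $\mathbb E\|\mathbf e_I\wedge u_J\|^2=w(a,b)$. ∎

## 4 The determinant of a sum of rotated matrices

We first treat two square matrices, by revealing one column of $U$ at a time. Conditioning of this kind was used for Gaussian determinants by Barvinok [6], and for $\det(I-U)$ in [9]. The statement was suggested by an inequality of Dedieu and Shub [12], which bounds from below the mean logarithm of products of eigenvalues of $UB$.

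**Lemma 3.** *If $m=n$ in (5), then $[\![G]\!]\ge(8n)^{-6}\,\mathbb EG$.*

*Proof.* We prove by induction that $[\![G]\!]\ge\kappa_n\mathbb EG$, where $\kappa_0=1$ and $\kappa_n=\kappa_{n-1}\max(1/8,1-6/n)$. This suffices, because $\kappa_n=8^{-n}$ for $n\le6$ and $\kappa_n=8^{-6}/\binom n6$ for $n\ge6$.

*Choice of a column.* In normal form, $G=|\det(D_c+UD_s)|^2$, and Lemma 2 gives
$$Z:=\mathbb EG=\sum_{I\sqcup J=\{1,\dots,n\}}c_I^2s_J^2\Big/\binom n{|J|}.$$
Let $Z_i$ be the same expression in dimension $n-1$, with the index $i$ deleted. The identity $b/\binom{n-1}{b-1}=n/\binom nb$ shows that $\sum_is_i^2Z_i\le nZ$. Symmetrically, $\sum_ic_i^2Z_i\le nZ$. So some $Z_i$ is at most $2Z$, and we may assume that $Z_1\le2Z$. Since $G=|\det(D_s+U^*D_c)|^2$, we may also assume that $s_1\ge c_1$.

*Conditioning.* Condition on the first column $u_1=\zeta$. Then $U=[\zeta,\,QW]$, where the columns of $Q$ form an orthonormal basis of $\zeta^\perp$ and $W$ is Haar unitary of size $n-1$.

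Multiply $D_c+UD_s$ on the left by $[\zeta,Q]^*$. The first row becomes $v^*=\zeta^*D_c+s_1\mathbf e_1^*$. The other rows become $Q^*D_c+WD_s'$, where $D_s'$ consists of the last $n-1$ rows of $D_s$. If $R$ has $n-1$ orthonormal columns orthogonal to $v$, we get
$$G=\|v\|^2\,|\det(Q^*D_cR+WD_s'R)|^2 .$$
By induction, $[\![G]\!]\ge\kappa_{n-1}[\![F]\!]$, where $F(\zeta)=\mathbb E[G\mid u_1=\zeta]$.

*Computation of $F$.* For a partition $\{2,\dots,n\}=I\sqcup J$, put $\xi=(c_1\mathbf e_1+s_1\zeta)\wedge\mathbf e_I$. The wedge product in (6) is $\sum\pm c_Is_J\,\xi\wedge u_J$. As in Lemma 2, these terms are conditionally orthogonal, and $u_J$ is isotropic in $\Lambda^{|J|}\zeta^\perp$.

Write $\xi=\zeta\wedge\xi'+\xi''$ with $\xi',\xi''\in\Lambda\zeta^\perp$. Then $\xi''\wedge u_J=0$, since it has degree $n$ in a space of dimension $n-1$. So the conditional mean of $\|\xi\wedge u_J\|^2$ is $\|\xi'\|^2/\binom{n-1}{|J|}$.

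Put $Y_J=\sum_{j\in J}|\zeta_j|^2$. We have
$$\|\xi\|^2=|c_1+s_1\zeta_1|^2+s_1^2Y_J,\qquad \|\xi''\|^2=\|\zeta\wedge\xi\|^2=c_1^2Y_J .$$
Therefore
$$F=\sum_J\omega_JF_J,\qquad F_J=|c_1+s_1\zeta_1|^2+(s_1^2-c_1^2)Y_J,\qquad\omega_J=c_I^2s_J^2\Big/\binom{n-1}{|J|}.$$
Note that $\sum\omega_J=Z_1$ and $\sum\omega_J\mathbb EF_J=Z$.

*Scalar estimates.* Write a standard complex Gaussian vector as $g=\|g\|\zeta$, with $\|g\|$ independent of $\zeta$. Since $[\![\|g\|^2]\!]\le n$, multiplicativity gives $[\![Y_J]\!]\ge[\![\sum_{j\in J}|g_j|^2]\!]/n$, and likewise for $|\zeta_1|^2$. Using $\mathbb E(\sum_{j\in J}|g_j|^2)^{-1}=1/(|J|-1)$ for $|J|\ge2$, we obtain
$$[\![Y_J]\!]\ge\frac{|J|-1}n=\mathbb EY_J-\frac1n,\qquad[\![|\zeta_1|^2]\!]\ge\frac{\Gamma(3/4)^{-4}}n\ge\frac2{5n}.$$

For $\rho\le1$, the mean of $|1+\rho e^{i\theta}|^{-1/2}$ over $\theta$ is $\sum_k\binom{-1/4}k^2\rho^{2k}$. Its value at $\rho=1$ is $\Gamma(1/2)/\Gamma(3/4)^2<6/5$. For $\rho>1$, the mean is $\rho^{-1/2}$ times the mean for $1/\rho$. So for every $\rho$, it is at most $1+\rho^2/5$ and at most $\frac65\min(1,\rho^{-1/2})$.

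The phase of $\zeta_1$ is uniform and $\mathbb E|\zeta_1|^2=1/n$. So these two bounds give, for all $c,s\ge0$,
$$[\![|c+s\zeta_1|^2]\!]\ge c^2-\frac{s^2}n,\qquad
[\![|c+s\zeta_1|^2]\!]\ge\Big(\frac56\Big)^4\max\Big(c^2,\frac{2s^2}{5n}\Big)\ge\frac18\Big(c^2+\frac{s^2}n\Big).$$
For the first one we used $(1+y)^{-4}\ge1-4y$. The second one, with $c=0$, also applies to each $|\zeta_j|^2$.

By superadditivity, $[\![F_J]\!]\ge\max(\mathbb EF_J/8,\ \mathbb EF_J-3/n)$. Hence
$$[\![F]\!]\ge\max(Z/8,\ Z-3Z_1/n)\ge\max(1/8,\ 1-6/n)\,Z .\qquad∎$$

Lemma 3 alone would lose a power of $n$ for each coefficient of $P$. To avoid this, we show that the loss is much smaller for thin matrices. We use three known facts.

* If $2m\le n$, the leading $m\times m$ block $T$ of $U$ has a density proportional to $\det(I-T^*T)^{n-2m}$ on the ball $\|T\|<1$ (see [10]).
* Marginals of log-concave functions are log-concave (Prékopa [24]).
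* If $\phi$ is log-concave and integrable on $(0,\infty)$, then $y\mapsto\Gamma(y)^{-1}\int_0^\infty t^{y-1}\phi(t)\,dt$ is log-concave on $(0,\infty)$ (Borell [8]).

**Lemma 4.** *In (5), $[\![G]\!]\ge\kappa(m)\,\mathbb EG$, where $\kappa(m)=e^{-4m/n}$ if $m\le n/4$, and $\kappa(m)=(8n)^{-6}$ otherwise.*

*Proof.* Let $X$ be an independent standard complex Gaussian matrix of size $n\times(n-m)$. Then
$$(n-m)!\,G=\mathbb E_X|\det([A,X]+U[B,0])|^2 .$$
So the bound with $(8n)^{-6}$ follows from Lemma 3 and superadditivity.

Now let $1\le m\le n/4$, and put $p=n-2m\ge2$. In normal form,
$$G=\det(W^*HW),\qquad H=\begin{pmatrix}I&T\\T^*&I\end{pmatrix},\qquad W=\begin{pmatrix}D_c\\D_s\end{pmatrix},\qquad W^*W=I .$$
On the ball $\|T\|<1$, the matrix $H$ is positive definite and affine in $T$. Hence $G^{1/m}$ is concave, by Minkowski's determinant inequality.

The ratio $\det H/G$ is the determinant of a Schur complement of $H$, in a basis extending the columns of $W$. Schur complements are concave in the Loewner order, so this ratio is log-concave. It is also bounded. Since $\det H=\det(I-T^*T)$, the law of $T$ can be written $G^p\,d\nu$, where $\nu$ is a finite measure with a log-concave density.

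By Prékopa's theorem, $\phi(t)=\nu(G^{1/m}>t)$ is log-concave. By Borell's theorem, so is
$$y\mapsto\Gamma(y+1)^{-1}\int G^{y/m}\,d\nu .$$
Comparing its values at $y=mp-m$, $mp$ and $mp+m$, we get
$$\mathbb EG\cdot\mathbb EG^{-1}\le\frac{(mp+m)!\,(mp-m)!}{(mp)!^2}\le\Big(\frac p{p-1}\Big)^m\le e^{4m/n},$$
because $p-1\ge n/4$. We conclude by $[\![G]\!]\ge1/\mathbb EG^{-1}$. ∎

For $X\in\mathbb C^{n\times n}$, let $e_m(X)$ be the $m$th elementary symmetric function of the *squared* singular values of $X$, and put
$$\beta_m(X)=\Big(\frac{(n-m)!}{n!}\Big)^2e_m(X).$$
The identity in the next lemma is the asymmetric additive convolution of [20].

**Lemma 5.** *Let $X,Y\in\mathbb C^{n\times n}$ be fixed, and let $U,V$ be independent Haar unitary matrices. For $0\le m\le n$, the variable $f=\beta_m(X+UYV)$ satisfies*
$$\mathbb Ef=\sum_{a+b=m}\beta_a(X)\beta_b(Y),\qquad[\![f]\!]\ge\kappa(m)^2\,\mathbb Ef .$$

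*Proof.* The number $e_m(M)$ is the sum of the principal minors of order $m$ of $M^*M$. So, for fixed $V$, $f$ is a nonnegative combination of functions of $U$ of the form (5). Taking adjoints, the same holds in $V^*$ for fixed $U$. The inequality follows from Lemma 4 and (4).

By Lemma 2, $\mathbb E_Ue_m(X+UYV)=\sum_{a+b=m}w(a,b)d_b$, where $d_b$ is the coefficient of $t^b$ in the sum of the principal minors of order $m$ of $X^*X+tV^*Y^*YV$. To average over $V$, we may assume that $X^*X$ is diagonal. Each principal minor of order $b$ of $V^*Y^*YV$ has mean $e_b(Y)/\binom nb$, and there are $\binom{n-a}b$ sets of size $b$ disjoint from a given set of size $a$. Hence $\mathbb Ed_b=w(a,b)e_a(X)e_b(Y)$. The normalization of $\beta_m$ absorbs the factor $w(a,b)^2$. ∎

For $\mathbf m\in\mathcal M$, we put
$$T_{\mathbf m}=n!^2\prod_{k=0}^d\beta_{m_k}(S_k).$$

**Theorem 1 (Determinant of a rotated sum).** *Let $A_0,\dots,A_d$ be as in (1), with arbitrary singular values, and let $f=|\det(A_0+\cdots+A_d)|^2$. Then*
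$$\mathbb Ef=\sum_{\mathbf m\in\mathcal M}T_{\mathbf m},\qquad[\![f]\!]\ge(8nd)^{-72}\,\mathbb Ef .$$

*Proof.* For $I\subset\{0,\dots,d\}$, write $A_I=\sum_{k\in I}A_k$ and $m(I)=\sum_{k\in I}m_k$. If $I$ and $J$ are disjoint, then $A_{I\cup J}$ has the law of $A_I+UA_JV$, with new independent Haar matrices $U,V$. Apply Lemma 5 conditionally on $A_I$ and $A_J$. Since $f=n!^2\beta_n(A_0+\cdots+A_d)$, the formula for $\mathbb Ef$ follows by induction. By superadditivity and independence, we also get
$$[\![\beta_m(A_{I\cup J})]\!]\ge\kappa(m)^2\sum_{a+b=m}[\![\beta_a(A_I)]\!]\,[\![\beta_b(A_J)]\!].$$
Consider any binary tree with leaves $0,\dots,d$, and let $I_v$ be the set of leaves below the node $v$. Iterating the last inequality gives
$$[\![f]\!]\ge\sum_{\mathbf m\in\mathcal M}T_{\mathbf m}\prod_{v\text{ internal}}\kappa(m(I_v))^2 .\tag{7}$$

It remains to choose the tree. For $\mathbf m\in\mathcal M$ and $l=1,2,3$, let $k_l(\mathbf m)$ be the least $k$ such that $m_0+\cdots+m_k>l\,n/4$. Some value $(k_1,k_2,k_3)$ of this triple is taken on a set $\mathcal M'$ satisfying
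$$\sum_{\mathbf m\in\mathcal M'}T_{\mathbf m}\ge(d+1)^{-3}\,\mathbb Ef .$$
Removing $k_1,k_2,k_3$ from $\{0,\dots,d\}$ leaves at most four intervals. Each of them has $m(I)\le n/4$ for every $\mathbf m\in\mathcal M'$.

Put a balanced binary tree on each interval. Join these trees and the removed leaves by at most six further nodes. Each leaf lies below at most $\log_2(2d)$ internal nodes of the balanced trees. So, for $\mathbf m\in\mathcal M'$, these nodes contribute to the product in (7) at least $e^{-8\log_2(2d)}\ge(2d)^{-12}$. The six other nodes contribute at least $(8n)^{-72}$. Thus $[\![f]\!]\ge(8n)^{-72}(2d)^{-15}\,\mathbb Ef$. ∎

## 5 Location of the eigenvalues

We return to the polynomial $P$, under (1) and the condition $\sum_k\operatorname{rank}S_k\ge n$. The matrices $z^kA_k$ follow the same model, with $S_k$ replaced by $|z|^kS_k$. Theorem 1 therefore gives, for $|z|=r>0$,
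$$q(r):=\mathbb E|\det P(z)|^2=\sum_{j=0}^Nq_jr^{2j},\qquad q_j=\sum_{\deg\mathbf m=j}T_{\mathbf m},$$
and
$$\mathbb E\Big(\frac{|\det P(z)|^2}{q(r)}\Big)^{-1/4}\le(8N)^{18}.\tag{8}$$
The rank condition ensures that $q(r)>0$, so $P$ is almost surely regular. We order its eigenvalues so that $|\lambda_1|\le\cdots\le|\lambda_N|\le\infty$.

We shall use a second tropical polynomial, $\mathsf tq(r)=\max_j\sqrt{q_j}\,r^j$, with roots $\tau_1\le\cdots\le\tau_N$. It also depends only on the singular values, and $(\mathsf tq)^2\le q\le(N+1)(\mathsf tq)^2$.

**Lemma 6.** *For every $j$, we have $(2N^3)^{-1}\alpha_j\le\tau_j\le2N^3\alpha_j$.*

*Proof.* Let $S$ have singular values $\sigma_1\ge\cdots\ge\sigma_n$. Every set of $m+1$ indices contains an index at least $m+1$, and every set of $m$ indices misses an index at most $m+1$. Hence $\sigma_{m+1}^2e_m/n\le e_{m+1}\le n\sigma_{m+1}^2e_m$, and so
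$$n^{-3}\sigma_{m+1}^2\,\beta_m(S)\le\beta_{m+1}(S)\le n\,\sigma_{m+1}^2\,\beta_m(S).\tag{9}$$

Let $x>\alpha_j$ and $r=2N^3x$. There is a maximizer $\mathbf m^*$ in (3) at $x$ with $\deg\mathbf m^*\ge j$. Consider any $\mathbf m$ with $T_{\mathbf m}>0$ and $\deg\mathbf m<j$. Let $k$ be the least index with $m_k>m_k^*$, and $l$ the greatest index with $m_l<m_l^*$. Since $\deg\mathbf m<\deg\mathbf m^*$, we have $l>k$. The optimality of $\mathbf m^*$ gives the middle inequality in
$$\sigma_{l,m_l+1}x^l\ge\sigma_{l,m_l^*}x^l\ge\sigma_{k,m_k^*+1}x^k\ge\sigma_{k,m_k}x^k>0 .$$
Let $\mathbf m'$ be obtained from $\mathbf m$ by moving one unit from $k$ to $l$. By (9),
$$T_{\mathbf m'}r^{2\deg\mathbf m'}\ge4N^6n^{-4}\,T_{\mathbf m}r^{2\deg\mathbf m}.$$
Each $\mathbf m'$ arises from at most $d^2$ vectors $\mathbf m$. Therefore
$$\sum_{i<j}q_ir^{2i}\le\frac{d^2n^4}{4N^6}\,q(r)<\frac{q(r)}{N+1}\le\mathsf tq(r)^2 .$$
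The maximum defining $\mathsf tq(r)$ is thus attained only in degrees at least $j$, and $\tau_j\le r$. This proves the upper bound. The lower bound follows by applying it to $\lambda^dP(1/\lambda)$. ∎

**Theorem 2 (Tropical location of all the eigenvalues).** *There is an absolute constant $C$ with the following property. Let $P$ be as in (1), with $\sum_k\operatorname{rank}S_k\ge n$. Let $0<\varepsilon\le1/2$ and $L=(nd/\varepsilon)^C$. With probability at least $1-\varepsilon$,*
$$L^{-1}\alpha_j\le|\lambda_j|\le L\,\alpha_j\qquad\text{for all }1\le j\le nd .\tag{10}$$
*On the same event, for all $j$ and all $i\ge0$,*
$$L^{-1/(i+1)}\,\tau_{j-i}\le|\lambda_j|\le L^{1/(i+1)}\,\tau_{j+i},\tag{11}$$
*each inequality being asserted when its index lies between $1$ and $nd$.*

*Proof.* By Jensen's formula,
$$M(r):=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|\det P(re^{i\theta})|\,d\theta\Big)$$
is a constant multiple of $\prod_{\lambda_j\ne\infty}\max(r,|\lambda_j|)$. So $M$ is a tropical polynomial with roots $|\lambda_j|$. Put
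$$\psi(s)=\log\frac{M(e^s)}{\mathsf tq(e^s)},\qquad\gamma=2\log\frac{2(N+1)(8N)^{18}}\varepsilon .$$
We show that $|\psi|\le3\gamma$ on the whole line, with probability at least $1-\varepsilon$. Then Lemma 1 gives (11), and (10) follows from the case $i=0$ and Lemma 6.

Write $\det P(z)=\sum_jc_jz^j$. Parseval's identity gives $\mathbb E|c_j|^2=q_j$. Hence, almost surely, for all $r$,
$$M(r)^2\le\sum_j|c_j|^2r^{2j}\le\Xi\cdot\mathsf tq(r)^2,\qquad\Xi=\sum_{q_j>0}\frac{|c_j|^2}{q_j}.$$
Since $\mathbb E\,\Xi\le N+1$, the function $\psi$ is almost surely bounded above. By Markov's inequality, $\sup\psi\le\gamma$ with probability at least $1-\varepsilon/2$.

For fixed $s$, the convexity of the exponential and (8) give
$$\mathbb Ee^{-\psi(s)/2}\le(8N)^{18}.\tag{12}$$
Cut the line at the logarithms of the finite nonzero roots of $\mathsf tq$, or at $0$ if there are none. This gives at most $N+1$ deterministic intervals, and $\psi$ is convex on each of them.

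On an unbounded interval, $\psi$ is convex and bounded above, so its infimum is its limit at infinity. By Fatou's lemma, this limit also satisfies (12). By Markov's inequality, with probability at least $1-\varepsilon/2$, the two limits and the values of $\psi$ at the midpoints of the bounded intervals are all at least $-\gamma$.

Finally, let $s$ lie in a bounded interval with midpoint $s_0$. On the intersection of the two events, $\psi(s)\ge2\psi(s_0)-\psi(2s_0-s)\ge-3\gamma$. ∎

**Remark 1.** Taking $i=\lceil\log L\rceil$ in (11) shows that the roots $\tau_j$ locate the moduli within a factor $e$, up to a shift of $O(\log(N/\varepsilon))$ in the index. We have not tried to optimize $C$, and the value given by the proof is large. Section 7 shows that a power of $n$ cannot be avoided in (10).

The same estimate also controls the arguments of the eigenvalues, at every scale.

**Corollary 1 (Local law).** *Under the assumptions of Theorem 2, let $\varphi\in C^2_c(\mathbb C)$. With probability at least $1-\varepsilon$,*
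$$\Big|\sum_{\lambda_j\ne\infty}\varphi(\lambda_j)-\frac1{4\pi}\int\Delta\varphi(z)\log q(|z|)\,d^2z\Big|\le C\log(N/\varepsilon)\,\|\Delta\varphi\|_{L^1},$$
*where $C$ is an absolute constant.*

*Proof.* By Green's formula, the difference equals $\frac1{4\pi}\int Y\Delta\varphi$, where $Y(z)=\log(|\det P(z)|^2/q(|z|))$. Since $\mathbb Ee^{Y(z)}=1$, (8) gives $\mathbb Ee^{|Y(z)|/4}\le1+(8N)^{18}$. Apply Jensen's inequality to the probability density $|\Delta\varphi|/\|\Delta\varphi\|_{L^1}$, and then Markov's inequality. ∎

## 6 Splitting of the eigenvalues in rings

In this section, $\nu_0,\dots,\nu_d$ are probability measures on $(0,\infty)$. We put
$$a_k=\int\sigma^2d\nu_k\in(0,\infty],\qquad h_k=\Big(\int\sigma^{-2}d\nu_k\Big)^{-1}\in[0,\infty),$$
and
$$\theta_k(r)=\frac{\sum_{l\ne k}a_lr^{2l}}{h_kr^{2k}},\qquad I_k=\{r>0:\theta_k(r)<1\}.$$
When it is finite, $\theta_k$ is strictly convex in $\log r$. So each $I_k$ is an open interval, possibly empty. If they are nonempty, $I_0$ extends to $0$ and $I_d$ extends to $\infty$.

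For $0<y<1$, let $\vartheta_k(y)>0$ be the unique solution of $\int\frac{\sigma^2}{\sigma^2+\vartheta}\,d\nu_k=y$, and put
$$g_k(y)=\frac{y\,\vartheta_k(y)}{1-y}.$$
This is the reciprocal of the $S$-transform of the law of $\sigma^2$, evaluated at $-y$. It is continuous, and monotone convergence gives $g_k(0+)=a_k$ and $g_k(1-)=h_k$. We shall see that it is nonincreasing.

With $\chi(y)=(1-y)\log(1-y)$, we define on the simplex $\{x_k\ge0,\ \sum_kx_k=1\}$ the function
$$\Phi_r(x)=\sum_{k=0}^d\Big(2kx_k\log r+\int_{1/2}^{x_k}\log g_k(y)\,dy-x_k\log x_k+\chi(x_k)\Big).$$
It is continuous with values in $[-\infty,\infty)$, and finite in the interior. By a *ring* we mean a set $\{z:|z|\in I\}$, where $I$ is a closed interval of $(0,\infty)$. The interval may be a point, and it may extend to $0$ or $\infty$.

**Theorem 3 (At most $d$ rings).** *Fix $d$, and let $P$ be as in (1). Suppose that, as $n\to\infty$, the empirical distribution of the singular values of each $S_k$ converges weakly to a probability measure $\nu_k$ on $(0,\infty)$. Then, almost surely, $\frac1{nd}\sum_j\delta_{\lambda_j}$ converges weakly to a deterministic rotation invariant probability measure $\mu$ on $\mathbb C\setminus\{0\}$, with the following properties.*

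1. *If $\mu(|z|=r)=0$ and $x$ maximizes $\Phi_r$, then $\mu(|z|\le r)=\frac1d\sum_kkx_k$.*
2. *The circle $|z|=r$ is disjoint from the support of $\mu$ if and only if $r\in I_k$ for some $k$. In this case, $\mu(|z|\le r)=k/d$.*

*In particular, the support of $\mu$ consists of at most $d$ rings, and the mass of each is a multiple of $1/d$.*

*Proof.* Put $p_{k,m}=e_m(S_k)/\binom nm$. Then
$$T_{\mathbf m}=B_{\mathbf m}\prod_kp_{k,m_k},\qquad B_{\mathbf m}=n!^2\prod_k\frac{(n-m_k)!}{n!\,m_k!}.\tag{13}$$
For $m=\lceil ny\rceil$, let $g_k^{(n)}(y)=p_{k,m}/p_{k,m-1}$, with the value $0$ if $p_{k,m}=0$. By Newton's inequalities, $g_k^{(n)}$ is nonincreasing.

*Convergence of the ratios.* We claim that $g_k^{(n)}\to g_k$ on $(0,1)$; results of this kind appear in [3]. For $\vartheta>0$, the log-concave sequence $e_m(S_k)\vartheta^{-m}$ is proportional to the law of a sum of independent Bernoulli variables with parameters $\sigma_{k,i}^2/(\sigma_{k,i}^2+\vartheta)$. A mode of such a sum is within $1$ of its mean [11]. This mean is $n\int\frac{\sigma^2}{\sigma^2+\vartheta}d\nu_k+o(n)$.

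So, for $m=\lceil ny\rceil$ and large $n$, the ratio $e_m/e_{m-1}$ is at least $\vartheta$ if $\vartheta<\vartheta_k(y)$, and at most $\vartheta$ if $\vartheta>\vartheta_k(y)$. Hence it tends to $\vartheta_k(y)$. Multiplying by $m/(n-m+1)$ proves the claim. In particular, $g_k$ is nonincreasing.

*Convergence of the spectrum.* Define $\Phi_r^{(n)}$ like $\Phi_r$, with $g_k^{(n)}$ in place of $g_k$. By (13) and Stirling's formula, uniformly in $\mathbf m$,
$$\frac1n\log\big(T_{\mathbf m}r^{2\deg\mathbf m}\big)=\Phi^{(n)}_r(\mathbf m/n)+\ell_n+O\Big(\frac{\log n}n\Big).$$
Here $\ell_n=\sum_k\int_0^{1/2}\log g_k^{(n)}$ does not depend on $r$. It is finite for large $n$, since $\operatorname{rank}S_k=n-o(n)$.

Let $x^{(n)}\to x$ in the simplex. If $x$ is interior, then $\Phi^{(n)}_r(x^{(n)})\to\Phi_r(x)$ by bounded convergence. In general, $\limsup\Phi^{(n)}_r(x^{(n)})\le\Phi_r(x)$ by Fatou's lemma. Indeed, the integrands, counted with the sign of the orientation, are bounded above by $|\log g_k^{(n)}(1/2)|$.

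Since $|\mathcal M|\le(n+1)^d$, it follows that
$$\frac1{2n}\log q(e^s)-\frac{\ell_n}2\ \longrightarrow\ \Psi(s):=\frac12\max_x\Phi_{e^s}(x).$$
These functions are convex, so the convergence is locally uniform. As $\sum kx_k$ takes all values of $(0,d)$ in the interior of the simplex, the slope of $\Psi$ increases from $0$ at $-\infty$ to $d$ at $+\infty$. Thus
$$\mu:=\frac1{2\pi d}\,\Delta\big(\Psi(\log|z|)\big)$$
is a rotation invariant probability measure on $\mathbb C\setminus\{0\}$, and $d\cdot\mu(|z|\le e^s)$ is the right derivative of $\Psi$ at $s$.

Apply Corollary 1 with $\varepsilon=n^{-2}$ to a countable dense family of test functions supported in $\mathbb C\setminus\{0\}$. The Borel–Cantelli lemma gives almost sure vague convergence to $\mu$. As $\mu$ has mass one, the convergence is weak. If $x$ maximizes $\Phi_{e^s}$, then $\sum kx_k$ is a subgradient of $\Psi$ at $s$, which proves assertion 1.

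*The gaps.* The circle $|z|=r$ avoids the support if and only if $\Psi$ is affine near $\log r$. Let $\mathbf v_k$ be the $k$th vertex of the simplex. If $\Phi_r(\mathbf v_k)$ is finite and $y=1-x_k>0$, then
$$\Phi_r(x)-\Phi_r(\mathbf v_k)=\sum_{l\ne k}\int_0^{x_l}\log(r^{2l}g_l)-\int_{1-y}^1\log(r^{2k}g_k)-\sum_{l\ne k}x_l\log\frac{x_l}y+E,\tag{14}$$
where $E=\sum_{l\ne k}\chi(x_l)-\chi(y)$. Since $\chi$ is convex and $\chi(0)=0$, we have $E\le0$. Moreover, $E=O(y^2)$ as $y\to0$.

Let $r\in I_k$. Then $h_k>0$ and $a_l<\infty$ for $l\ne k$, so $\Phi_r(\mathbf v_k)$ is finite. Using $g_l\le a_l$, $g_k\ge h_k$ and the concavity of the logarithm, we bound (14) by
$$\sum_{l\ne k}x_l\log\frac{a_lr^{2l}\,y}{h_kr^{2k}\,x_l}\le y\log\theta_k(r)<0 .$$
So $\mathbf v_k$ is the maximizer throughout $I_k$, and $\Psi$ is affine there with slope $k$.

Conversely, suppose that $\Psi$ is affine near $\log r$, and let $x$ maximize $\Phi_r$. The affine function $s\mapsto\frac12\Phi_{e^s}(x)$ is at most $\Psi$ and equals it at $\log r$. So $x$ maximizes $\Phi_\rho$ for all $\rho$ near $r$.

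If $x$ were not a vertex, two coordinates $x_k,x_l$ would lie in $(0,1)$. Differentiating in the direction $\mathbf v_k-\mathbf v_l$ would give
$$\frac{\rho^{2k}g_k(x_k)}{x_k(1-x_k)}=\frac{\rho^{2l}g_l(x_l)}{x_l(1-x_l)}$$
for all $\rho$ near $r$, which is impossible. So $x=\mathbf v_k$ for some $k$.

Take any positive numbers $(\pi_l)_{l\ne k}$ with sum one. Evaluate (14) at the radius $\rho$ and at $x_l=y\pi_l$, divide by $y$, and let $y\to0$. Since $\mathbf v_k$ is a maximizer, we obtain
$$\sum_{l\ne k}\pi_l\log\frac{a_l\rho^{2l}}{h_k\rho^{2k}\pi_l}\le0 .$$
This forces $h_k>0$ and $a_l<\infty$ for $l\ne k$. Choosing $\pi_l$ proportional to $a_l\rho^{2l}$, we get $\theta_k(\rho)\le1$ for all $\rho$ near $r$. By strict convexity, $\theta_k(r)<1$. This proves assertion 2.

Only the $d-1$ intervals $I_1,\dots,I_{d-1}$ can separate two rings, which gives the last statement. ∎

Theorem 3 counts eigenvalues up to $o(n)$. When the Pellet inequality holds for the matrices themselves, the expected error in the count is bounded independently of $n$ and $d$.

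**Proposition 1.** *Let $P$ be as in (1), with $S_k$ invertible. Define $\theta_k$ with the means $a_l=\|S_l\|_F^2/n$ and $h_k=n/\|S_k^{-1}\|_F^2$. Suppose that $\theta_k(r/\rho)$ and $\theta_k(r\rho)$ are at most $\theta<1$, where $\rho>1$. Then the number $\mathcal N$ of eigenvalues in the disk $|z|\le r$ satisfies*
$$\mathbb E|\mathcal N-kn|\le\frac1{\log\rho}\,\log\Big(1+\frac1{1-\theta}\Big).$$

*Proof.* Let $\mathbf m\in\mathcal M$ and $y=n-m_k$. Newton's inequalities give $p_{l,m_l}\le a_l^{m_l}$ and $p_{k,n-y}\le(\det S_k)^2h_k^{-y}$. In terms of falling factorials, (13) gives
$$B_{\mathbf m}=\frac{y!}{\prod_{l\ne k}m_l!}\cdot\frac{(n)_y}{\prod_{l\ne k}(n)_{m_l}}\le\frac{y!}{\prod_{l\ne k}m_l!}.$$
By the multinomial formula, $q(x)\le(\det S_k)^2x^{2kn}\sum_{y\ge0}\theta_k(x)^y$.

Let $\psi(x)=\log\big(M(x)/(x^{kn}\det S_k)\big)$. At $x=r\rho^{\pm1}$ we get $\mathbb Ee^{2\psi(x)}\le1/(1-\theta)$, and hence $\mathbb E\psi(x)^+\le\frac12\log(1+1/(1-\theta))$.

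Multiplying all the $A_l$ with $l\ne k$ by a common phase preserves the law of $P$. Averaging over this phase and using subharmonicity gives $\mathbb E\psi(r)\ge0$.

Finally, $\psi$ is convex in $\log x$, with right derivative $\mathcal N-kn$ at $r$. Therefore
$$|\mathcal N-kn|\log\rho\le\psi(r\rho)^++\psi(r/\rho)^+-\psi(r),$$
and we take expectations. ∎

## 7 Examples

### 7.1 Linear pencils

Let $d=1$ and $S_1=I$. If $S_0=I$, the variable $f$ of Theorem 1 has the law of $|\det(I+U)|^2$. Its mean is $n+1$, whereas $[\![f]\!]\le\exp\mathbb E\log f=1$. So a power of $n$ is needed in Theorem 1.

If $S_0=\operatorname{diag}(1,0,\dots,0)$, then $\alpha_n=1$, and $|\lambda_n|$ is distributed as the modulus of an entry of a Haar unitary matrix. It is of order $n^{-1/2}$, so a power of $n$ is also needed in (10). With the same singular values, $A_1^{-1}A_0$ can be nilpotent. So (10) cannot hold for all choices of the singular vectors.

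### 7.2 Quadratic polynomial matrices

Let $d=2$ in Theorem 3. The interval $I_1$ is defined by $a_0+a_2r^4<h_1r^2$. Hence the limiting spectrum consists of two rings, each of mass $1/2$, if
$$h_1^2>4a_0a_2,$$
and of a single ring otherwise.

For instance, let $A_0$ and $A_2$ be unitary, and let $A_1$ be $\gamma$ times a unitary matrix. The two tropical roots of [15] are distinct as soon as $\gamma>1$. The deterministic Pellet theorem [7, 21] guarantees a gap when $\gamma>2$. For typical unitary factors and $n\to\infty$, the gap opens exactly when $\gamma>\sqrt2$.
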